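# Sharp Error Accumulation Laws for Recursively Trained Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model that is repeatedly retrained on a mixture of fresh data and its own samples inherits the score errors of earlier generations. Khelifa, Turner and Venkataramanan compared the resulting $\chi^2$-divergence with a discounted sum of these errors. Their comparison requires summable errors and a tail condition on all the models, and it contains an additive bias that does not vanish with the errors. We remove the bias and the summability condition, and we find the optimal leading constants. For bounded score errors, we give a sharp criterion for when the tail condition holds automatically. With fresh-data proportion $\alpha$ and error energy at most $\kappa\log(\frac1{1-\alpha})/k$ in generation $k$, the divergence is $O(1/N)$ after $N$ generations if $\kappa<\kappa_\star=0.3906\ldots$, and it can be unbounded if $\kappa>\kappa_\star$. Finally, for $L^2$ score errors of any size, we determine every discount factor and prefactor for which a discounted sum of error energies bounds the KL divergence from the data to the model.

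## 1. Introduction

The outputs of generative models now enter the training sets of their successors. This feedback can move the learned distribution away from the data, an effect known as model collapse (Shumailov et al., 2024; Alemohammad et al., 2024). Fresh samples counteract the drift, and a quantitative theory should say how much of each past error they remove.

Bertrand et al. (2024) prove local stability for likelihood-based retraining. Fu et al. (2024) bound the total variation error of recursively trained diffusion models by a weighted sum of one-generation errors. Wang et al. (2026) obtain rates for accumulating data in distances such as total variation and Wasserstein distance. Khelifa et al. (2026c) identify the limit caused by early stopping and prove Wasserstein stability around it. These distances do not control the $\chi^2$- or KL divergence, which are sensitive to rare events. For such divergences, the strongest accumulation result we know is that of Khelifa et al. (2026a), which we improve here.

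**Setting.** Let $p=p_{\rm data}$ be a density on $\mathbb R^d$. Fix $\alpha\in(0,1)$, and put $\beta=1-\alpha$ and $\lambda=\log(1/\beta)$. Start from $\hat p^0=p$. In generation $i$, a diffusion model is trained on
$$q_i=\alpha p+\beta\hat p^i .$$
Its score error has energy $\varepsilon_i^2$, and its samples have law $\hat p^{i+1}$. We follow three quantities:
$$D_i=\chi^2(\hat p^i\|p),\qquad K_i=\mathrm{KL}(p\|\hat p^i),\qquad I_i=\chi^2(\hat p^{i+1}\|q_i).$$
Given a starting generation $i_0$, write $S_N(\rho)=\sum_{k=i_0}^{N-1}\rho^{N-1-k}\varepsilon_k^2$.

The main theorem of Khelifa et al. (2026a, Theorem 4.2) assumes (A1)–(A5) below, small observable errors, and $\sum_k\varepsilon_k^2<\infty$. It is stated as
$$D_N+C_{\rm bias}\asymp S_N(\beta^2)+\beta^{2(N-i_0)}D_{i_0}. \tag{1}$$
In the explicit version proved there, $C_{\rm bias}$ is an additive slack in both inequalities, and it exceeds $1$ however small the errors are. The theorem therefore shows that $D_N$ is bounded, but not that $D_N\to0$. We ask:

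> *Which accumulation law holds without a bias term, and which assumptions does it need?*

**Main contributions.**

1. *A bias-free law (Theorem 4.1).* Under (A1)–(A5), $\varepsilon_k\to0$ implies $D_N\to0$, with an explicit rate and no summability. Under a mild relation between the exponents in (A3) and (A4), small observable errors satisfy
$$\sum_{k=i_0}^N\rho^{N-k}D_k\asymp S_N(\rho)+\rho^{N-i_0}D_{i_0}\qquad\text{for every }\rho\in(\beta^2,1].$$
Both the averaging and the restriction $\rho>\beta^2$ are needed. With $C_{\rm bias}=0$, each direction of (1) fails for Gaussian data. The long-run amplification of the observable error lies between $(2-\alpha)^{-2}$ and $\alpha^{-2}$, and both values are attained.

2. *A sharp criterion in place of the tail condition (Theorem 4.4).* Assumption (A5) constrains the very distributions that one wants to bound. For bounded score errors, we replace it by an index $\sigma$ computed from $\alpha$ and the error bounds alone. A bias-free bound holds for all data if $\sigma^2>1/2$, and $D_N$ can be unbounded if $\sigma^2<1/2$.

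3. *The exact law for errors of any size (Theorem 4.6).* Without (A3)–(A5) or any smallness condition, the bound $K_N\le\frac\Lambda2\sum_{k<N}\rho^{N-1-k}\varepsilon_k^2$ is always valid if and only if $\Lambda\ge1/\alpha$ and $\rho\ge\beta\Lambda\log\frac\Lambda{\Lambda-1}$.

**Notation.** We write $u_i=\hat p^i/p$, $v_i=q_i/p=\alpha+\beta u_i$ and $R_i=\hat p^{i+1}/q_i$. An unmarked norm $\|\cdot\|$ is that of $L^2(p)$, so $D_i=\|u_i-1\|^2$. Constants $C$, and those in $\asymp$, may depend on $\alpha$, $\rho$, $D_{i_0}$ and the constants in the assumptions. They never depend on the dimension or the generation.

## 2. Background and Model Assumptions

**Forward and reverse diffusions.** We use the model of Khelifa et al. (2026a), with time shifted so that the forward process starts from $q_i$ at time $0$:
$$d\mathbf X_t=-\tfrac12\mathbf X_t\,dt+d\mathbf B_t,\qquad \mathbf X_0\sim q_i,\quad t\in[0,T].$$
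Let $q_{i,t}$ be the law of $\mathbf X_t$, and let $\mathbf s_i(\cdot,t)=\nabla\log q_{i,t}$. The reversal $\mathbf Y_\tau=\mathbf X_{T-\tau}$ satisfies
$$d\mathbf Y_\tau=\big[\tfrac12\mathbf Y_\tau+\mathbf s_i(\mathbf Y_\tau,T-\tau)\big]d\tau+d\mathbf W_\tau$$
for a Brownian motion $\mathbf W$ (Anderson, 1982). The learned process uses $\mathbf s_i+\mathbf e_i$ in place of $\mathbf s_i$, and its endpoint has law $\hat p^{i+1}$. As in that paper, both processes start from $q_{i,T}$ and run in continuous time.

**Score errors.** The symbols $\mathbb P,\mathbb E$ refer to the ideal path law of the current generation, and $\hat{\mathbb P},\hat{\mathbb E}$ to the learned one. Put
$$M_i=\int_0^T\mathbf e_i(\mathbf Y_\tau,T-\tau)\cdot d\mathbf W_\tau,\qquad \langle M_i\rangle=\int_0^T|\mathbf e_i(\mathbf X_t,t)|^2dt,$$
$$Z_i=M_i-\tfrac12\langle M_i\rangle,\qquad L_i=e^{Z_i},\qquad \varepsilon_i^2=\mathbb E\langle M_i\rangle,\qquad g_i(\mathbf x)=\mathbb E[M_i\mid\mathbf X_0=\mathbf x].$$
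The observability coefficient of Khelifa et al. (2026a) is $\eta_i=\mathbb E_{q_i}[g_i^2]/\varepsilon_i^2\in[0,1]$, with $\eta_i=0$ if $\varepsilon_i=0$.

**Model assumptions.** Two conditions are in force throughout.

- **(A1)** $\langle M_i\rangle$ has finite mean along ideal and learned paths.
- **(A2)** The Girsanov exponential is a true martingale, so that $d\hat{\mathbb P}=L_i\,d\mathbb P$.

They give $R_i(\mathbf x)=\mathbb E[L_i\mid\mathbf X_0=\mathbf x]$. The remaining conditions are used only where stated. They are required for $i\ge i_0$, where $D_{i_0}<\infty$.

- **(A3)** $\mathbb E L_i^{1+\delta}\le C_\delta$ for some $\delta>1$.
- **(A4)** $\mathbb E\langle M_i\rangle^{2+\gamma}\le C_\gamma\varepsilon_i^{4+2\gamma}$ for some $\gamma>\max\{2,4/(\delta-1)\}$.
- **(A5)** For some $\zeta\in(0,1)$, we have $\mathbb E_{q_i}[v_i^m\mathbf 1_{\mathcal G_i^c}]\le C_\zeta\zeta$, where $m=\frac{\delta+1}{\delta-1}$ and $\mathcal G_i=\{|u_i-1|\le\sqrt{D_i/\zeta}\}$.

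We keep $\zeta$ fixed across generations, as the proof of (1) does. Set
$$n=4+2\gamma,\qquad \theta=\frac{n\delta}{(1+\delta)^2}.$$
Then $\theta>1$ for every admissible $\gamma$ when $\delta\le3+2\sqrt2$. This covers the choice $(\delta,\gamma)=(3,3)$ suggested by Khelifa et al. (2026a).

## 3. Intra-generation Divergence Bounds

### 3.1 Linearizing the marginal ratio

**Proposition 3.1.**

(a) *For errors of any size, $\mathrm{KL}(q_i\|\hat p^{i+1})\le\varepsilon_i^2/2$ and $\|R_i-1-g_i\|_{L^1(q_i)}\le\varepsilon_i^2$.*

(b) *Under (A3)–(A4), $\|R_i-1-g_i\|_{L^2(q_i)}\le C\varepsilon_i^2$. Hence $|\sqrt{I_i}-\sqrt{\eta_i}\,\varepsilon_i|\le C\varepsilon_i^2$.*

The KL bound is standard (Song et al., 2021; Chen et al., 2023). Part (b) is implicit in the remainder estimates of Khelifa et al. (2026a). Appendix A gives short proofs.

We call the errors *small and observable* if, for $i\ge i_0$,
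$$\eta_i\ge\underline\eta>0\qquad\text{and}\qquad\varepsilon_i^2\le\min\{1,c_0\eta_i\}.$$
Here $c_0>0$ is any constant for which the second condition forces $I_i\ge\eta_i\varepsilon_i^2/8$. Part (b) supplies such a constant, and the one used for (1) is another.

### 3.2 Changing the reference measure

The error that reaches later generations is $A_i=(\hat p^{i+1}-q_i)/p=(R_i-1)v_i$, because
$$u_{i+1}-1=\beta(u_i-1)+A_i. \tag{2}$$
Proposition 3.1 works under $q_i$, whereas $\|A_i\|^2=\mathbb E_{q_i}[(R_i-1)^2v_i]$ contains the unbounded weight $v_i$. This weight is the source of the bias in (1). We control it by truncating on path space and using the moments of the *next* generation.

**Proposition 3.2.** *Assume (A1)–(A5) and $\varepsilon_i\le1$ for $i\ge i_0$. Then $\|A_i\|\le C\varepsilon_i^{\min\{1,\theta\}}$. If $\theta>1$, there is $\nu=\nu(\delta,\gamma)>0$ such that*
$$\|A_i-g_i\|+\big|\|A_i\|-\sqrt{\eta_i}\,\varepsilon_i\big|\le C\varepsilon_i(\varepsilon_i+D_i)^\nu .$$

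The proof is in Appendix A.

## 4. Error Accumulation Across Generations

### 4.1 A law without bias

**Theorem 4.1 (Bias-free accumulation).** *Assume (A1)–(A5) and $\varepsilon_i\le1$ for $i\ge i_0$. The following hold for every $N\ge i_0$.*

(i) *We have*
$$\sqrt{D_N}\le\beta^{N-i_0}\sqrt{D_{i_0}}+C\sum_{k=i_0}^{N-1}\beta^{N-1-k}\varepsilon_k^{\min\{1,\theta\}}.$$
*In particular, $\varepsilon_k\to0$ implies $D_N\to0$.*

(ii) *If $\theta\ge1$ and the errors are small and observable, then for each $\rho\in(\beta^2,1]$,*
$$\sum_{k=i_0}^N\rho^{N-k}D_k\asymp S_N(\rho)+\rho^{N-i_0}D_{i_0}.$$

(iii) *If $\theta>1$, then*
$$\Big\|u_N-1-\beta^{N-i_0}(u_{i_0}-1)-\sum_{k=i_0}^{N-1}\beta^{N-1-k}g_k\Big\|\le C\sum_{k=i_0}^{N-1}\beta^{N-1-k}\varepsilon_k(\varepsilon_k+D_k)^\nu .$$

By (iii), the functions $g_k$ add before the square is taken. Errors from different generations can therefore reinforce or cancel one another. The next two results measure how far this goes.

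**Corollary 4.2 (Leading constants).** *Assume the hypotheses of Theorem 4.1, with $\theta>1$.*

(i) *Persistent errors. With $\bar\varepsilon=\limsup_k\varepsilon_k$ and $\bar e=\limsup_k\sqrt{\eta_k}\,\varepsilon_k$,*
$$\frac{\bar e}{2-\alpha}-C\bar\varepsilon^{1+\nu}\le\limsup_N\sqrt{D_N}\le\frac{\bar e}{\alpha}+C\bar\varepsilon^{1+\nu}.$$

(ii) *Vanishing errors. If $\varepsilon_k\to0$, $\varepsilon_{k+1}/\varepsilon_k\to1$ and $\eta_k\to\eta$, then*
$$\frac{\eta}{(2-\alpha)^2}\le\limsup_N\frac{D_N}{\varepsilon_N^2}\le\frac{\eta}{\alpha^2}.$$

For persistent errors, Khelifa et al. (2026a, Proposition 4.1) prove a lower bound with constant $\alpha/(16(1+\beta^2))$, without using (A5). They give no upper bound in that regime.

**Proposition 4.3 (Sharpness).** *Let $p=\mathcal N(0,1)$, $\eta=1-e^{-T}$ and $\mathbf e_k(x,t)=c_ke^{-t/2}/\sqrt\eta$. In each case below, all the hypotheses of (1) hold for some $i_0$, with $\theta>1$, $\varepsilon_k=|c_k|$ and $\eta_k\to\eta$.*

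(a) *For $c_k=1/(k+1)$, we have $D_N/\varepsilon_N^2\to\eta/\alpha^2$. For $c_k=(-1)^k/(k+1)$, the limit is $\eta/(2-\alpha)^2$.*

(b) *For $c_k=\beta^k$, we have $D_N\sim\eta N^2\beta^{2N-2}$, while $S_N(\beta^2)\sim N\beta^{2N-2}$.*

(c) *For $c_{2j}=1/(j+1)$ and $c_{2j+1}=-\beta c_{2j}$, we have $D_N/\varepsilon_{N-1}^2\to0$ along even $N$.*

Cases (b) and (c) refute the two directions of (1) with $C_{\rm bias}=0$. They also show that Theorem 4.1(ii) fails at $\rho=\beta^2$, and that its left side cannot be replaced by $D_N$. The proofs for this subsection are in Appendix B.

### 4.2 Bounded errors and the tail condition

Let $b=(b_k)_{k\ge0}$ be a bounded nonnegative sequence. Call the errors *$b$-bounded* if
$$\int_0^T\sup_{\mathbf x}|\mathbf e_k(\mathbf x,t)|^2dt\le b_k^2\qquad\text{for all }k\ge0 .$$

Consider an event of probability $e^{-w^2/2}$ that the model overweights. Mixing raises $w$ to about $\sqrt{w^2+2\lambda}$, and a score error lowers it by at most $b_k$. This suggests the deterministic recursion
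$$w_0=z,\qquad w_{k+1}=\Pi_{[0,z]}\Big(\sqrt{w_k^2+2\lambda}-b_k\Big), \tag{3}$$
where $\Pi_{[0,z]}$ is the projection onto $[0,z]$. Define the *tail index*
$$\sigma=\sigma(\alpha,b)=\liminf_{z\to\infty}\ \inf_{k\ge0}\frac{w_k}{z}\in[0,1].$$

**Theorem 4.4 (Tail criterion).** *Let $r>1$.*

(i) *If $\sigma^2>1-1/r$, then $\sup_N\mathbb E_pu_N^r\le C(\alpha,b,r)$ for every data density and all $b$-bounded errors.*

(ii) *If $\sigma^2<1-1/r$, then for every $T$ there are a density on $[0,1]$ and $b$-bounded errors with $\limsup_N\mathbb E_pu_N^r=\infty$. These errors do not depend on $x$, and they satisfy (A1)–(A4).*

(iii) *If $\sigma^2>1/2$, then for every data density and all $b$-bounded errors,*
$$D_N\le C(\alpha,b)\Big(\sum_{k=0}^{N-1}\beta^{N-1-k}b_k\Big)^2 .$$
*If also $b_k\le C\varepsilon_k$ for all $k$, then (A1)–(A5) hold with $i_0=0$ and $\theta>1$.*

Since $D_N=\mathbb E_pu_N^2-1$, part (ii) shows that the constant $1/2$ in part (iii) cannot be lowered.

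**Corollary 4.5 (The critical decay rate).**

(a) *If $\sum_kb_k^2<\infty$, then $\sigma=1$.*

(b) *If $kb_k^2\to\kappa\lambda$, where $\kappa=2\sinh^2\xi$ and $\xi>0$, then $\sigma=e^{-2\xi\tanh\xi}$.*

*Let $\xi_\star>0$ solve $4\xi\tanh\xi=\log2$, and put*
$$\kappa_\star=2\sinh^2\xi_\star=0.3906\ldots$$
*In case (b), $D_N=O(1/N)$ for all data and all $b$-bounded errors if $\kappa<\kappa_\star$, whereas $D_N$ can be unbounded if $\kappa>\kappa_\star$.*

So (A5) is redundant when the error bounds are square-summable. It cannot be deleted from Theorem 4.1, even when the errors tend to zero and $\alpha$ is close to $1$. The proofs are in Appendix C.

### 4.3 Errors of any size

The blow-up above comes from overweighting rare events. The excess log-loss $K_N$ is not affected in this way, and it obeys a law that needs no tail condition. For $\Lambda>1$, put
$$\rho_\Lambda=\beta\Lambda\log\frac{\Lambda}{\Lambda-1}.$$
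As $\Lambda$ increases from $1/\alpha$ to $\infty$, $\rho_\Lambda$ decreases from $\beta\lambda/\alpha<1$ to $\beta$.

**Theorem 4.6 (All valid discounted bounds).** *Fix $T$ and $\Lambda,\rho>0$. The inequality*
$$K_N\le\frac\Lambda2\sum_{k=0}^{N-1}\rho^{N-1-k}\varepsilon_k^2 \tag{4}$$
*holds for all $N$, all data densities and all errors satisfying (A1)–(A2) if and only if $\Lambda\ge1/\alpha$ and $\rho\ge\rho_\Lambda$. In particular,*
$$\sup_NK_N\le\frac{\sup_k\varepsilon_k^2}{2\,[\alpha+(1-\alpha)\log(1-\alpha)]}, \tag{5}$$
*and the constant in (5) is optimal for every $\alpha$.*

Thus, under an $L^2$ condition alone, no discount factor $\rho\le1-\alpha$ is valid for $K_N$, and in particular $(1-\alpha)^2$ is not.

The proof gives (4) with $\varepsilon_k^2/2$ replaced by $\mathrm{KL}(q_k\|\hat p^{k+1})$. Any one-generation KL bound can therefore be inserted. Examples are bounds that include initialization and discretization errors, and the gradient-component bound of Khelifa et al. (2026b).

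**Corollary 4.7 (A two-sided law without (A3) or (A5)).** *Suppose that $\mathbb E\langle M_k\rangle^2\le C_0\varepsilon_k^4$ and $\eta_k\ge\underline\eta>0$ for all $k\ge0$. There is $c=c(C_0,\underline\eta)>0$ such that, if $\sup_k\varepsilon_k\le c$, then for each $\rho\in(\beta,1]$,*
$$\sum_{k=0}^N\rho^{N-k}K_k\asymp\sum_{k=0}^{N-1}\rho^{N-1-k}\varepsilon_k^2 .$$

Both results are proved in Appendix D.

## 5. Conclusion and Future Work

We obtained accumulation laws with no additive bias. In $\chi^2$, the observable errors add as functions, and for bounded errors a scalar recursion decides whether the tails remain stable. In KL, we found all valid discounted bounds for errors of any size.

Three questions remain open. When $\theta<1$, Theorem 4.1 gives only the exponent $\theta$, which we have not shown to be optimal. Theorem 4.4 does not decide the boundary case $\sigma^2=1/2$. Finally, $\kappa_\star$ is a worst-case threshold, and the threshold for a given data distribution may be larger.

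## Appendix A. Proofs for Section 3

We drop the generation index where possible and put $V=|M|+\langle M\rangle^{1/2}$. The Burkholder–Davis–Gundy (BDG) inequality states that $\mathbb E|M|^s\le C_s\mathbb E\langle M\rangle^{s/2}$. Under (A4) it gives
$$\|V\|_{L^n(\mathbb P)}\le C\varepsilon. \tag{6}$$
On $\{V\le1\}$ we have $|Z|\le V$.

### A.1 Proof of Proposition 3.1

(a) By data processing, $\mathrm{KL}(q_i\|\hat p^{i+1})\le-\mathbb EZ=\varepsilon^2/2$. Since $L\ge1+Z$, the centered variable $L-1-M$ is at least $-\langle M\rangle/2$. Its $L^1$ norm is twice the mean of its negative part, and so is at most $\varepsilon^2$. Conditioning on $\mathbf X_0$ gives the second claim.

(b) On $\{V\le1\}$, we have $|L-1-M|\le Z^2+\langle M\rangle/2\le2V^2$. On $\{V>1\}$, we have $|L-1-M|\le L+1+V$. In both cases $|L-1-M|\le(L+2)V^2$. Now $\frac12=\frac1{1+\delta}+\frac1{2m}$ and $4m=4+\frac8{\delta-1}<n$. By Hölder's inequality and (6),
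$$\|L-1-M\|_{L^2(\mathbb P)}\le\|L+2\|_{L^{1+\delta}(\mathbb P)}\|V\|^2_{L^{4m}(\mathbb P)}\le C\varepsilon^2 .$$
Condition on $\mathbf X_0$, and use $\|g\|_{L^2(q)}=\sqrt\eta\,\varepsilon$. ∎

### A.2 Proof of Proposition 3.2

The exponents $(1+\delta)/2$ and $m$ are conjugate.

*1. Uniform moments.* On $\mathcal G_i$ we have $v_i\le1+\sqrt{D_i/\zeta}$. Together with (A5), this gives $\|v_i\|_{L^m(q_i)}\le C(1+\sqrt{D_i})$. By Hölder's inequality,
$$\|A_i\|^2\le\|R_i-1\|^2_{L^{1+\delta}(q_i)}\|v_i\|_{L^m(q_i)}. \tag{7}$$
The first factor is bounded, by (A3) and Jensen's inequality. Hence (2) gives
$$\sqrt{D_{i+1}}\le\beta\sqrt{D_i}+C(1+\sqrt{D_i})^{1/2}\le\tfrac{1+\beta}2\sqrt{D_i}+C'.$$
So $D_i$ is bounded, and so is $\mathbb E_pv_i^{m+1}=\mathbb E_{q_i}v_i^m$. Since $u_i\le v_i/\beta$, we also have $\sup_{i\ge i_0}\mathbb E_pu_i^{m+1}\le C$.

*2. Truncation on path space.* Write $R-1=R'+R''$, where
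$$R'=\mathbb E[L\mathbf 1_{V\le1}-1\mid\mathbf X_0],\qquad R''=\mathbb E[L\mathbf 1_{V>1}\mid\mathbf X_0].$$
By (A3), (6) and Markov's inequality,
$$\hat{\mathbb P}(V>1)\le C\,\mathbb P(V>1)^{\delta/(1+\delta)}\le C\varepsilon^{n\delta/(1+\delta)}.$$
Since $0\le R''\le R$ and $Rv=u_{i+1}$, Step 1 gives
$$\mathbb E_q[(R'')^2v]\le\hat{\mathbb E}\big[\mathbf 1_{V>1}u_{i+1}(\mathbf X_0)\big]\le\hat{\mathbb P}(V>1)^{\frac2{1+\delta}}\big(\mathbb E_pu_{i+1}^{m+1}\big)^{\frac1m}\le C\varepsilon^{2\theta}. \tag{8}$$

Next, $|R'|\le2\,\mathbb E[\min\{V,1\}\mid\mathbf X_0]$. If $n\ge1+\delta$, then (6) gives $\|R'\|_{L^{1+\delta}(q)}\le C\varepsilon$. Otherwise $\min\{V,1\}^{1+\delta}\le V^n$, and this norm is at most $C\varepsilon^{n/(1+\delta)}\le C\varepsilon^\theta$. As in (7), it follows that $\mathbb E_q[(R')^2v]\le C\varepsilon^{2\min\{1,\theta\}}$. With (8), this proves the first claim.

*3. Removing the weight.* Let $\theta>1$. Then $n>1+\delta$, so $1<n/(n-2)<m$. We have
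$$\|v-1\|_{L^1(q)}\le\|v\|\,\|v-1\|\le C\sqrt D,\qquad \|v-1\|_{L^m(q)}\le C .$$
Interpolation gives $\|v-1\|_{L^{n/(n-2)}(q)}\le CD^{\nu'}$ for some $\nu'>0$. Using $\|R'\|_{L^n(q)}\le C\varepsilon$, the bound $|v-1|\le v/\alpha$ and (8), we obtain
$$\Omega:=\mathbb E_q\big[(R-1)^2|v-1|\big]\le C\varepsilon^2\big(D^{\nu'}+\varepsilon^{2\theta-2}\big).$$
Now $|\|A\|^2-I|\le\Omega$, so $|\|A\|-\sqrt I|\le\sqrt\Omega$. Also $A-g=(R-1)(v-1)+(R-1-g)$. Since $|v-1|\le v/\alpha$ and $p\le q/\alpha$,
$$\|A-g\|\le\alpha^{-1/2}\big(\sqrt\Omega+\|R-1-g\|_{L^2(q)}\big).$$
Proposition 3.1(b) and the boundedness of $\varepsilon$ and $D$ complete the proof. ∎

### A.3 Errors that depend only on time

**Lemma A.1.** *Let $d=1$ and $\mathbf e(x,t)=a(t)$ with $a\in L^2[0,T]$. Suppose that $\mathbb E\,\mathbf s(\mathbf X_t,t)^2$ is integrable over an interval containing the support of $a$. Then*
$$g(x)=-\int_0^Ta(t)\,\mathbb E[\mathbf s(\mathbf X_t,t)\mid\mathbf X_0=x]\,dt .$$

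*Proof.* For $0<t_1<t_2\le T$, the forward and reverse equations give
$$\mathbf W_{T-t_1}-\mathbf W_{T-t_2}=-(\mathbf B_{t_2}-\mathbf B_{t_1})-\int_{t_1}^{t_2}\mathbf s(\mathbf X_t,t)\,dt .$$
Hence $M=-\int a\,d\mathbf B-\int a\,\mathbf s\,dt$ for step functions $a$, and then for general $a$ by approximation in $L^2$. Finally, $\mathbf B$ is independent of $\mathbf X_0$. ∎

The integrability condition is automatic away from $t=0$, because $\mathbb E\,\mathbf s(\mathbf X_t,t)^2\le(1-e^{-t})^{-1}$.

## Appendix B. Proofs for Section 4.1

**Proof of Theorem 4.1.** Iterating (2) gives
$$u_N-1=\beta^{N-i_0}(u_{i_0}-1)+\sum_{k=i_0}^{N-1}\beta^{N-1-k}A_k. \tag{9}$$
Parts (i) and (iii) now follow from Proposition 3.2.

For (ii), let $\bar D=\sum_{k=i_0}^N\rho^{N-k}D_k$ and fix $\rho'\in(\beta^2,\rho)$. By (2), Proposition 3.2 and Young's inequality, $D_{k+1}\le\rho'D_k+C\varepsilon_k^2$. Multiplying by $\rho^{N-1-k}$ and summing over $i_0\le k<N$ gives
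$$(1-\rho'/\rho)\bar D\le\rho^{N-i_0}D_{i_0}+CS_N(\rho).$$
In the other direction, $v_k\ge\alpha$ and (2) give
$$\tfrac18\alpha\underline\eta\,\varepsilon_k^2\le\alpha I_k\le\|A_k\|^2\le2D_{k+1}+2\beta^2D_k .$$
The same summation yields $\alpha\underline\eta S_N(\rho)\le32\bar D$. Also $\rho^{N-i_0}D_{i_0}\le\bar D$. ∎

**Proof of Corollary 4.2.** By (2),
$$\|A_k\|-\beta\sqrt{D_k}\le\sqrt{D_{k+1}}\le\|A_k\|+\beta\sqrt{D_k}. \tag{10}$$
For (i), Theorem 4.1(i) gives $\limsup D_k\le C\bar\varepsilon^2$. Proposition 3.2 then gives $|\limsup\|A_k\|-\bar e|\le C\bar\varepsilon^{1+\nu}$. Take upper limits in (10), using $1+\beta=2-\alpha$.

For (ii), we have $D_k\to0$, and so $\|A_k\|/\varepsilon_k\to\sqrt\eta$. Divide (10) by $\varepsilon_k$. Its right inequality shows that $x=\limsup\sqrt{D_k}/\varepsilon_k$ is finite and that $x\le\sqrt\eta+\beta x$. Its left inequality shows that $\sqrt\eta\le(1+\beta)x$. ∎

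**Proof of Proposition 4.3.** The errors are $b$-bounded with $b_k=\varepsilon_k=|c_k|\le1$ and $\sum b_k^2<\infty$. We apply Corollary 4.5(a) and Theorem 4.4(iii), whose proofs do not use this proposition. They give (A1)–(A5) with $i_0=0$ and $\theta>1$. In particular, $D_k\to0$.

Write $\mathbf s_k(x,t)=-x+\partial_x\log(q_{k,t}/p)$. Entropy dissipation for the Ornstein–Uhlenbeck process (Bakry et al., 2014) gives
$$\int_0^T\mathbb E_{q_{k,t}}\big|\partial_x\log(q_{k,t}/p)\big|^2dt\le2\,\mathrm{KL}(q_k\|p)\le2D_k .$$
Since $\mathbb E[\mathbf X_t\mid\mathbf X_0=x]=e^{-t/2}x$, Lemma A.1 and Cauchy–Schwarz yield
$$\|g_k-c_k\sqrt\eta\,x\|_{L^2(q_k)}\le|c_k|\sqrt{2D_k}.$$
Using $p\le q_k/\alpha$ and Proposition 3.2, we get $\|A_k-c_k\sqrt\eta\,x\|\le|c_k|\omega_k$ with $\omega_k\to0$, and also $\eta_k\to\eta$. The errors are therefore small and observable from some generation on. By (9),
$$\bigg|\sqrt{D_N}-\sqrt\eta\,\Big|\sum_{k<N}\beta^{N-1-k}c_k\Big|\bigg|\le\sum_{k<N}\beta^{N-1-k}|c_k|\omega_k .$$

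In (a) and (c), the right side is $o(1/N)$. In (a), the signed sum has modulus asymptotic to $1/(N(1-\beta))$ and $1/(N(1+\beta))$, respectively. In (c), it vanishes for even $N$. In (b), it equals $N\beta^{N-1}$, and the right side is $o(N\beta^N)$. ∎

## Appendix C. Proofs for Section 4.2

Put $\ell(x)=\sqrt{2\log(1/x)}$, $\bar b=\sup_kb_k$ and $f(w)=\sqrt{w^2+2\lambda}-w$. We will use
$$\frac{\lambda}{w+\sqrt\lambda}\le f(w)\le\frac\lambda w. \tag{11}$$

### C.1 Stability

For $b$-bounded errors, $\langle M_k\rangle\le b_k^2$, so (A1)–(A2) hold by Novikov's criterion. For $s\ge1$, the variable $\exp(sM_k-s^2\langle M_k\rangle/2)$ has mean one. Hence
$$\mathbb EL_k^s\le e^{s(s-1)b_k^2/2}. \tag{12}$$
By Hölder's inequality, $\hat p^{k+1}(\mathcal S)\le q_k(\mathcal S)^{1-1/s}e^{(s-1)b_k^2/2}$ for every set $\mathcal S$. Taking $s=\ell(q_k(\mathcal S))/b_k$ gives
$$\ell(\hat p^{k+1}(\mathcal S))\ge\ell(q_k(\mathcal S))-b_k. \tag{13}$$
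The inequality is trivial if $b_k=0$ or $\ell(q_k(\mathcal S))\le b_k$. The one-step estimates (12) and (13) are familiar from differential privacy (Bun and Steinke, 2016; Mironov, 2017; Bertazzi et al., 2025).

**Proof of Theorem 4.4(i).** Choose $h\in(0,\sigma/2)$ such that $\chi:=(\sigma-2h)^2>1-1/r$. Let $\mathcal S$ be a set with $p(\mathcal S)>0$ and $z=\ell(p(\mathcal S))$ large. Here "large" depends only on $\alpha$, $b$ and $h$. The sequence (3) then satisfies $w_k\ge(\sigma-h)z$ for all $k$. We claim that
$$\ell(\hat p^k(\mathcal S))\ge\underline w_k:=w_k-hz\qquad\text{for all }k .$$

This is clear for $k=0$. Suppose it holds for $k$. Since $z^2-\underline w_k^2\ge hz^2$,
$$q_k(\mathcal S)\le e^{-\underline w_k^2/2-\lambda_z},\qquad \lambda_z:=-\log\big(\beta+e^{-hz^2/2}\big).$$
For large $z$, we have $(1-h/2)\lambda\le\lambda_z\le\lambda$ and $\underline w_k+\sqrt\lambda\le(1-h/2)w_k$. Applying (11), first with $\lambda_z$ and then with $\lambda$, gives
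$$\ell(q_k(\mathcal S))\ge\underline w_k+\frac{\lambda_z}{\underline w_k+\sqrt\lambda}\ge\underline w_k+\frac\lambda{w_k}\ge\underline w_k+f(w_k).$$
Since $w_{k+1}>0$, we have $w_{k+1}\le w_k+f(w_k)-b_k$. So (13) completes the induction.

Thus $\hat p^N(\mathcal S)\le p(\mathcal S)^\chi$ for all $N$ whenever $p(\mathcal S)$ is small enough. Take $\mathcal S=\{u_N>x\}$ with $x$ large, so that $p(\mathcal S)\le1/x$. Then $xp(\mathcal S)\le p(\mathcal S)^\chi$, which gives $p(u_N>x)\le x^{-1/(1-\chi)}$. As $1/(1-\chi)>r$, the $r$-th moments are uniformly bounded. ∎

**Proof of Theorem 4.4(iii).** Choose $r>2$ with $\sigma^2>1-1/r$, and choose $\delta$ so large that $m+1\le r$. By part (i), $\mathbb E_{q_k}v_k^m$ is bounded, which gives (A5). Inequality (12) gives (A3).

We have $|L-1|\le(L+1)|Z|$. Cauchy–Schwarz, (12) and BDG therefore give $\|R_k-1\|_{L^{1+\delta}(q_k)}\le Cb_k$. By (7), $\|A_k\|\le Cb_k$, and (9) gives the stated bound.

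If $b_k\le C\varepsilon_k$, then (A4) holds for every $\gamma$, so we may choose $\gamma$ with $\theta>1$. ∎

### C.2 Instability

The next lemma shows that an error depending only on time can nearly attain (13). It uses the fact that a component of mass $e^{-y^2/2}$ cannot be recovered at a signal-to-noise ratio below $y^2$. The same effect underlies all-or-nothing transitions in Gaussian models (Niles-Weed and Zadik, 2020).

**Lemma C.1.** *Fix $h\in(0,1)$ and $\mu,d_0>0$, as well as $T$ and $\bar b$. There is $y_\star$ such that the following holds for all sufficiently small $\Delta>0$. For $c\in[0,1]$, put*
$$\mathcal H=[c,c+\Delta^2],\qquad\mathcal S=[c+\Delta-\Delta^2,c+\Delta],\qquad\mathcal F=\{x\in[0,1]:|x-c|\ge d_0\}.$$
*Let $q$ be carried by $\mathcal H\cup\mathcal S\cup\mathcal F$, with $q(\mathcal H)\ge\mu$ and $y:=\ell(q(\mathcal S))\in[y_\star,\infty)$. Then, for each $\varepsilon\le\bar b$, there is an error $a(t)$ with $\int a^2=\varepsilon^2$ whose output law satisfies*
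$$\hat p(\mathcal S)\ge e^{(1-h)\varepsilon y}q(\mathcal S).$$

*Proof.* It suffices to prove the bound with $1-3h$ in place of $1-h$.

*1. The error.* Let $U=(\mathbf X_0-c)/\Delta$ and $\Gamma_t=\Delta^2/(e^t-1)$. Observing $\mathbf X_t$ is equivalent to observing $O=\sqrt{\Gamma_t}\,U+G$, where $G$ is standard normal and independent of $U$. Take $\Delta$ so small that $\Gamma_T\le1$, and put
$$\bar\Gamma=1+(1-h)^2y^2,\qquad a(t)=\varepsilon\sqrt{\frac{|\dot\Gamma_t|}{\bar\Gamma-1}}\ \mathbf 1\{1\le\Gamma_t\le\bar\Gamma\}.$$
Then $\int a^2=\varepsilon^2$. Tweedie's formula (Efron, 2011) reads
$$\mathbf s(x,t)=\frac{e^{-t/2}\,\mathbb E[\mathbf X_0\mid\mathbf X_t=x]-x}{1-e^{-t}} .$$
Since $|\dot\Gamma_t|^{1/2}=\Delta e^{-t/2}/(1-e^{-t})$, Lemma A.1 gives
$$g(x)=\frac{\varepsilon}{\sqrt{\bar\Gamma-1}}\int_1^{\bar\Gamma}\mathbb E\big[U-\mathbb E[U\mid O]\ \big|\ \mathbf X_0=x\big]\,d\Gamma. \tag{14}$$

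*2. The posterior.* Fix $x\in\mathcal S$ and $\Gamma\in[1,\bar\Gamma]$. Let $P_{\mathcal S}$ and $P_{\mathcal F}$ be the posterior probabilities of $\mathcal S$ and $\mathcal F$ given $O$. When $\mathbf X_0=x$,
$$U-\mathbb E[U\mid O]\ge1-2\Delta-P_{\mathcal S}-\Delta^{-1}P_{\mathcal F}.$$
In Bayes' formula, a candidate value $U'$ has likelihood $e^{-(O-\sqrt\Gamma U')^2/2}$. The set $\mathcal H$ contributes at least $\mu e^{-(\sqrt\Gamma+|G|)^2/2}$ to the denominator.

If $|G|\le hy/2-1$, then $\sqrt\Gamma+|G|\le(1-h/2)y$. The numerator of $P_{\mathcal S}$ is at most $e^{-y^2/2}$, so $P_{\mathcal S}\le\mu^{-1}e^{-hy^2/4}$. Hence $\mathbb E[P_{\mathcal S}\mid\mathbf X_0=x]\to0$ as $y\to\infty$, uniformly in $q$, $x$, $\Gamma$ and $\Delta$.

Next, let $Q=d_0/(8\Delta)\ge1$. If $|G|\le Q$, then $\sqrt\Gamma+|G|\le2Q\sqrt\Gamma$, while every candidate from $\mathcal F$ has $|O-\sqrt\Gamma U'|\ge6Q\sqrt\Gamma$. Therefore
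$$\Delta^{-1}\mathbb E[P_{\mathcal F}\mid\mathbf X_0=x]\le\Delta^{-1}\big(\mu^{-1}e^{-16Q^2}+2e^{-Q^2/2}\big).$$
This tends to $0$ as $\Delta\to0$, uniformly in $y$.

*3. Conclusion.* For large $y_\star$ and small $\Delta$, the integrand in (14) is at least $1-h$. So $g\ge(1-h)^2\varepsilon y$ on $\mathcal S$. Jensen's inequality gives $R\ge e^{g-\varepsilon^2/2}$. Taking also $y_\star\ge\bar b/(2h)$, we get $R\ge e^{(1-3h)\varepsilon y}$ on $\mathcal S$. ∎

**Proof of Theorem 4.4(ii).** Fix $\tau$ with $\sigma<\tau<\sqrt{1-1/r}$, and let $h=(\tau-\sigma)/5$.

*1. The data.* For $j\ge1$, apply Lemma C.1 with $c=2^{-j}$, $d_0=2^{-j-2}$ and $\mu=\alpha2^{-j-1}$. Choose an admissible $\Delta_j\le2^{-j-6}$. This gives sets $\mathcal H_j,\mathcal S_j$ and a number $y_{\star,j}$.

Put $N_1=0$. Given $N_j$, the definition of $\sigma$ provides an arbitrarily large $z_j$ and an index $N_{j+1}$ such that the sequence (3) with $z=z_j$ has
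$$w_{N_{j+1}}\le(\sigma+h)z_j .$$
Since $w_k\ge z_j-k\bar b$, we have $N_{j+1}>N_j$ when $z_j$ is large. We take $z_j$ so large that also
$$e^{-z_j^2/2}\le2^{-j-1},\qquad z_j\ge\log\tfrac1\alpha,\qquad hz_j\ge1+\sqrt\lambda+N_j\bar b+y_{\star,j}.$$
Let $p$ be uniform on each $\mathcal S_j$ and each $\mathcal H_j$, with $p(\mathcal S_j)=e^{-z_j^2/2}$ and $p(\mathcal H_j)=2^{-j}-p(\mathcal S_j)$. All sets with index different from $j$ lie in the set $\mathcal F$ associated with $j$.

*2. The errors.* Fix $j$, and write $z=z_j$ and $y_k=\ell(q_k(\mathcal S_j))$. Since $q_k\ll p$ and $q_k\ge\alpha p$, the support and mass conditions of Lemma C.1 hold, and $y_k\le z+1$. For $N_j\le k<N_{j+1}$, use the error of Lemma C.1 with $\varepsilon=b_k$ if $y_k>\tau z$. Use zero error otherwise. These errors have deterministic quadratic variation, so they satisfy (A1)–(A4).

*3. Amplification.* We claim that $y_k\le\tau z$ for some $k\in[N_j,N_{j+1}]$. Suppose not. Lemma C.1 and $q_{k+1}\ge\beta\hat p^{k+1}$ give $y_{k+1}^2\le y_k^2+2\lambda-2(1-h)b_ky_k$ for $N_j\le k<N_{j+1}$. Hence
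$$y_{k+1}\le y_k+\lambda/y_k-(1-h)b_k .$$
We show by induction that $y_k\le\bar w_k:=(1-h)w_k+4hz$. At $k=N_j$ this holds because $\bar w_k\ge z+1$. For the same reason, it holds at $k+1$ whenever $w_{k+1}=z$.

Otherwise, $w_{k+1}\ge w_k+f(w_k)-b_k$. Since $h\le1/4$, we have $(1-h)\bar w_k\ge w_k+hz\ge w_k+\sqrt\lambda$. So (11) gives $\lambda/\bar w_k\le(1-h)f(w_k)$. The map $y\mapsto y+\lambda/y$ is increasing for $y\ge\sqrt\lambda$, and therefore
$$y_{k+1}\le\bar w_k+(1-h)\big(f(w_k)-b_k\big)\le\bar w_{k+1}.$$
At $k=N_{j+1}$ we obtain $y_k\le(\sigma+5h)z=\tau z$, a contradiction.

*4. Moments.* For the index $k$ found in Step 3, Jensen's inequality gives
$$\alpha+\beta\,\mathbb E_pu_k^r\ge\mathbb E_pv_k^r\ge\frac{q_k(\mathcal S_j)^r}{p(\mathcal S_j)^{r-1}}\ge\exp\Big(\frac{z_j^2}2\,(r-1-r\tau^2)\Big).$$
The right side tends to infinity with $j$. ∎

### C.3 Proof of Corollary 4.5

(a) For $z\ge\sqrt\lambda$, (11) gives $f\ge\lambda/(2z)$ on $[0,z]$. Hence $w_{k+1}\ge w_k-(b_k-\frac{\lambda}{2z})_+$, and
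$$1-\inf_k\frac{w_k}z\le\sum_k\min\Big\{\frac{b_k}z,\frac{b_k^2}{2\lambda}\Big\}.$$
The right side tends to $0$ as $z\to\infty$, by dominated convergence.

(b) Let $c=\sqrt{\kappa\lambda}=\sqrt{2\lambda}\sinh\xi$.

*1. The limiting equation.* The function
$$\phi(s)=\frac{\exp(e^{-\xi}s)-\exp(-e^{\xi}s)}{2\cosh\xi}$$
satisfies $\phi(0)=0$, $\phi'(0)=1$, $\phi'>0$ and $\phi''=\phi-2\sinh(\xi)\,\phi'$. Define $\Phi$ by $\Phi\big(\phi(s)^2/(2\lambda)\big)=\phi'(s)$. Then
$$\Phi(0)=1,\qquad\Phi'(t)=\frac\lambda{\Phi(t)}-\frac c{\sqrt t}.$$
The function $\phi''$ is increasing and vanishes at $s_\star=2\xi/\cosh\xi$. At that point, $\phi'(s_\star)=e^{-2\xi\tanh\xi}=:\sigma_0$. So $\Phi$ decreases from $1$ to $\sigma_0$ on an interval $[0,t_\star]$, and $c/\sqrt{t_\star}=\lambda/\sigma_0$.

*2. Before the minimum.* Let $J=\lfloor t_\star z^2\rfloor$, and put $\tilde w_k=z\Phi(k/z^2)\in[\sigma_0z,z]$ for $k\le J$. By (11) and the uniform continuity of $1/\Phi$ on $[0,t_\star]$,
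$$\tilde w_{k+1}=\tilde w_k+f(\tilde w_k)-2c\big(\sqrt{k+1}-\sqrt k\big)+o(1/z),$$
uniformly in $k<J$. The update map in (3) is $1$-Lipschitz, and the projection fixes $\tilde w_{k+1}$. Therefore
$$\max_{k\le J}|w_k-\tilde w_k|\le J\cdot o(1/z)+\sum_{k<J}\Big|b_k-2c\big(\sqrt{k+1}-\sqrt k\big)\Big|=o(z),$$
because the $k$-th summand is $o(k^{-1/2})$. Hence $\min_{k\le J}w_k/z\to\sigma_0$.

*3. After the minimum.* Fix $\sigma'\in(0,\sigma_0)$. For large $z$ and all $k\ge J$,
$$b_k\le(1+o(1))\frac{\lambda}{\sigma_0z}\le f(\sigma'z).$$
The update map is nondecreasing, so it preserves the inequality $w_k\ge\sigma'z$. Letting $\sigma'\uparrow\sigma_0$ gives $\sigma=\sigma_0$.

Finally, $\sigma_0$ is strictly decreasing in $\xi$, and $\sigma_0^2=1/2$ at $\xi_\star$. The last assertion follows from Theorem 4.4(ii)–(iii). ∎

## Appendix D. Proofs for Section 4.3

### D.1 Sufficiency in Theorem 4.6

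Let $a=1/\Lambda\le\alpha$ and $\lambda_a=-\log(1-a)$. Write
$$q_k=ap+(1-a)\mu,\qquad\mu=\frac{(\alpha-a)p+\beta\hat p^k}{1-a}.$$
By convexity, $(1-a)\,\mathrm{KL}(p\|\mu)\le\beta K_k$. The compensation identity (see Topsøe, 2000), which follows by expanding the logarithms, states that
$$aK_{k+1}+(1-a)\,\mathrm{KL}(\mu\|\hat p^{k+1})=\mathrm{KL}(q_k\|\hat p^{k+1})+\mathrm{JS}. \tag{15}$$
Here $\mathrm{JS}=a\,\mathrm{KL}(p\|q_k)+(1-a)\,\mathrm{KL}(\mu\|q_k)$ is a weighted Jensen–Shannon divergence.

We claim that $\mathrm{JS}\le(1-a)\lambda_a\mathrm{KL}(p\|\mu)$. Comparisons of this type are classical for equal weights (Topsøe, 2000); we give a direct proof. The right side minus the left side equals $\mathbb E_pF(\mu/p)$, where, with $v=a+(1-a)u$,
$$F(u)=(1-a)\lambda_a(u-1-\log u)-(1-a)u\log u+v\log v .$$
We have $F(1)=0$. With $x=1-1/u<1$,
$$F'(u)=(1-a)\big[\lambda_ax+\log(1-ax)\big].$$
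The bracket is concave in $x$ and vanishes at $0$ and $1$. So $F'\le0$ on $(0,1]$ and $F'\ge0$ on $[1,\infty)$. Hence $F\ge0$, which proves the claim.

Dropping the second term on the left of (15) now gives
$$K_{k+1}\le\rho_\Lambda K_k+\Lambda\,\mathrm{KL}(q_k\|\hat p^{k+1}). \tag{16}$$
With Proposition 3.1(a) and $K_0=0$, this yields (4). Taking $\Lambda=1/\alpha$ and summing the geometric series yields (5). ∎

### D.2 Necessity in Theorem 4.6

Write $\mathrm{kl}(x\|y)$ for the KL divergence between Bernoulli laws with means $x$ and $y$.

*1. Prescribing the mass of a set.* Fix $\pi_0,\dots,\pi_N\in(0,1)$. Let $p$ be uniform on $[0,\Delta]$, and let $\mathcal S=[0,\pi_0\Delta]$. In generation $k$, define
$$\psi_0=\frac{\pi_{k+1}}{q_k(\mathcal S)}\mathbf 1_{\mathcal S}+\frac{1-\pi_{k+1}}{1-q_k(\mathcal S)}\mathbf 1_{\mathcal S^c},\qquad\psi_t(x)=\mathbb E[\psi_0(\mathbf X_0)\mid\mathbf X_t=x].$$
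Take $\mathbf e_k(\cdot,t)=\nabla\log\psi_t$. This is Doob's $h$-transform: the learned score is the exact score of $\psi_0q_k$.

The process $\psi_{T-\tau}(\mathbf Y_\tau)$ is a martingale that is bounded above and away from zero, and it converges to $\psi_0(\mathbf X_0)$. By Itô's formula, its ratio to its initial value is the Girsanov exponential. Thus $L_k=\psi_0(\mathbf X_0)/\psi_T(\mathbf X_T)$, and (A2) holds. The logarithm of this exponential is bounded, so localization gives (A1). Since $\mathbb E\psi_T(\mathbf X_T)=1$, Jensen's inequality gives
$$\varepsilon_k^2/2=-\mathbb E\log L_k\le-\mathbb E\log\psi_0(\mathbf X_0)=\mathrm{kl}\big(q_k(\mathcal S)\|\pi_{k+1}\big).$$
Moreover,
$$\int|\hat p^{k+1}-\psi_0q_k|\le\mathbb E|L_k-\psi_0(\mathbf X_0)|=\mathbb E|1-\psi_T(\mathbf X_T)| .$$
The last quantity is the $L^1$ distance between two mixtures of Gaussians with variance $1-e^{-T}$ and means in $[0,\Delta]$. It tends to $0$ with $\Delta$, so $\hat p^{k+1}(\mathcal S)\to\pi_{k+1}$. By data processing, as $\Delta\to0$,
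$$\liminf K_N\ge\mathrm{kl}(\pi_0\|\pi_N),\qquad\limsup\tfrac12\varepsilon_k^2\le\mathrm{kl}(\alpha\pi_0+\beta\pi_k\|\pi_{k+1}). \tag{17}$$
Hence, if (4) always holds, then for all choices of the $\pi_k$,
$$\mathrm{kl}(\pi_0\|\pi_N)\le\Lambda\sum_{k<N}\rho^{N-1-k}\,\mathrm{kl}(\alpha\pi_0+\beta\pi_k\|\pi_{k+1}). \tag{18}$$

*2. The prefactor.* Take $N=2$, divide (18) by $\log(1/\pi_2)$, and let $\pi_2\to0$. This gives $\pi_0\le\Lambda(\alpha\pi_0+\beta\pi_1)$. Letting $\pi_1\to0$ gives $\Lambda\ge1/\alpha$.

*3. The discount.* For $x\ge0$ and $y>0$,
$$\lim_{h\to0}h^{-1}\mathrm{kl}(hx\|hy)=\mathsf d(x,y):=x\log(x/y)-x+y .$$
Put $x=\beta\Lambda/(\Lambda-1)$. Then $\Lambda\,\mathsf d(\beta,x)=x-\rho_\Lambda>0$. In (18), take $\pi_k=hx^k$ for $k\ge1$. Let $\pi_0\to0$, divide by $h$, and let $h\to0$. We obtain
$$x^N\le\Lambda\rho^{N-1}x+(x-\rho_\Lambda)\sum_{k=1}^{N-1}\rho^{N-1-k}x^k .$$
Suppose that $\rho<\rho_\Lambda$. Dividing by $x^N$ and letting $N\to\infty$ gives $1\le(x-\rho_\Lambda)/(x-\rho)<1$, a contradiction.

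*4. The constant in (5).* Take $\pi_k=hk/N$ for $k\ge1$ in (17), and pass to the same limits. After division by $h$, the lower bound on $K_N$ tends to $1$. The upper bound on $\varepsilon_k^2/2$ tends to
$$\mathsf d\Big(\frac{\beta k}N,\frac{k+1}N\Big)\le\alpha+\beta\log\beta+\frac1N .$$
Use zero error from generation $N$ onward. Letting $N\to\infty$ shows that the constant cannot be reduced. ∎

### D.3 Proof of Corollary 4.7

For the upper bound, choose $\Lambda\ge1/\alpha$ with $\rho_\Lambda<\rho$, and sum (16) as in the proof of Theorem 4.1(ii).

For the lower bound, BDG gives $\|g_k\|_{L^4(q_k)}\le C\varepsilon_k$. By Hölder's inequality,
$$\|g_k\|_{L^1(q_k)}\ge\frac{\|g_k\|_{L^2(q_k)}^3}{\|g_k\|_{L^4(q_k)}^2}\ge2c\,\varepsilon_k$$
for some $c=c(C_0,\underline\eta)>0$. If $\varepsilon_k\le c$, then Proposition 3.1(a), the triangle inequality and Pinsker's inequality give
$$c\,\varepsilon_k\le\int|\hat p^{k+1}-q_k|\le\sqrt{2K_{k+1}}+\beta\sqrt{2K_k}.$$
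Squaring, multiplying by $\rho^{N-1-k}$ and summing over $k<N$ gives
$$c^2\sum_{k<N}\rho^{N-1-k}\varepsilon_k^2\le8\sum_{k\le N}\rho^{N-k}K_k .$$
This is the required lower bound. ∎
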